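\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asp}{Assumption}
\newtheorem{rem}{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Exact Depth--Context Law for Next-Token Prediction\\ by Causal Kernel Descent}
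\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sander and Peyré built a two-head softmax attention layer which, repeated infinitely often, predicts the next token of linear orthogonal sequences and of periodic sequences. They left open how it behaves on general dynamics, under noise, and at finite depth. We answer these questions for the same layer, with a small fixed step size $\eta$. With $n$ layers and $T$ tokens, its mean squared error approaches the Bayes risk on all continuous noisy dynamics $x_{t+1}=f(x_t)+\eps_t$ on the sphere if and only if $n\to\infty$ and $n/T\to0$. For stationary Markov chains with a spectral gap, we determine the limiting risk for every limit of $n/T$. When $n\gg T$ it is exactly twice the Bayes risk. When the stationary law is uniform, the risk near position $t$ is $2-e^{-\eta n/(\kappa t)}$ times the Bayes risk, where $\kappa$ depends only on the dimension. We also prove the depth conjecture of Sander and Peyré for all their admissible step sizes. For small step sizes we obtain more: on their sequences, convergence in depth is uniform in the context length.
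\end{abstract}

\section{Introduction}

A Transformer \citep{vaswani} can infer the rule behind a sequence from the sequence itself, with no change to its weights. A common explanation is that each layer performs one step of an optimization method on the examples in the context \citep{vonoswald,cheng}. In this picture, depth is running time and context length is sample size.

For a decoder, the picture must account for the causal mask. \citet{sp} did so with \emph{causal kernel descent}, an iteration that a softmax attention layer implements exactly. They proved that its infinite-depth limit predicts $x_{t+1}=f(x_t)$ when $f$ is orthogonal or the orbit is periodic. Their experiments suggest that other maps can be learned too. They also asked what happens under noise, and conjectured that a depth much larger than the context length suffices to reach the infinite-depth output.

We show that their network is universal, and we identify the depths at which it is. In the noiseless case any diverging depth works. In the presence of noise, depths much larger than the context length double the risk, and the network is optimal only when its depth is negligible compared with the context length. The transition takes place on the scale $n\asymp T$, whatever the dimension, the regularity of $f$ or the size of the spectral gap. Our contributions are the following.
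\begin{itemize}
\item In Section~\ref{sec:main}, we state the limiting risk at every ratio of depth to context length (Theorem~\ref{thm:law}). We give a risk bound that needs neither stationarity nor mixing (Theorem~\ref{thm:univ}), and deduce the exact set of universal depth schedules (Corollary~\ref{cor:window}). Theorem~\ref{thm:conj} settles the conjecture.
\item In Section~\ref{sec:method}, we present the two facts behind these results. One layer is a contraction, on every token sequence, in a norm built from the softmax denominators. The infinite-depth network acts on stationary signals as an isometry, so it passes all the energy of past noise to its predictions.
\item In Section~\ref{sec:examples}, we apply the results to noisy volume-preserving maps, to finite vocabularies, and to the nonlinear example that \citet{sp} studied numerically.
\end{itemize}
Complete proofs are in Appendix~\ref{app}.

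\section{Background and related work}

\paragraph{Optimization in the forward pass.}
\citet{vonoswald} and \citet{cheng} realize gradient descent and its kernel version with attention, and \citet{sander24} treat linear autoregressions. \citet{yan} implement a Richardson iteration for Gaussian kernel regression. \citet{xu} relate causal softmax layers to population gradient descent for linear regression on ergodic elliptical inputs, letting the context grow at fixed depth. Apart from \citet{sp}, the closest work is \citet{ding}. They observed that the fixed point of causal linear attention is online gradient descent with a non-decaying step, which need not be optimal. For softmax attention and nonparametric dynamics, we compute this loss and find the depth at which it appears. Depth here plays the regularizing role of early stopping \citep{yao}.

\paragraph{Universality.}
\citet{furuya} approximate causal maps uniformly over context lengths, and \citet{akman} approximate filters of latent ergodic processes. In these results the network depends on the target and on the accuracy. We study one prescribed layer and vary only the number of times it is applied.

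\paragraph{The Kaczmarz algorithm.}
The infinite-depth limit of causal kernel descent is the Kaczmarz algorithm, also called normalized LMS with unit step. Its energy identity, \eqref{eq:energy} below, is classical \citep{hassibi,clw}. So is the doubling of the steady-state error in finite dimension, with noise independent of the inputs \citep{yousef}; it recalls the nearest neighbor bound of \citet{cover}. In Hilbert spaces, \citet{kwapien} and \citet{haller} relate convergence to inner functions and partial isometries, and \citet{camrud} and \citet{jeong} study stability under noise. In our setting the feature space is infinite-dimensional, the noise determines the subsequent inputs, and the algorithm is only the endpoint of the family of predictors under study.

\paragraph{Tools.}
Our contraction estimate is a kernel analogue of the identity $\|I-C\|=1$ for the Cesàro matrix $C$ \citep{brown}. We also use the martingale--coboundary decomposition of \citet{gordin}, and an argument of Trotter--Kato type \citep{pazy}.

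\section{Transformers for Noisy Autoregressive Sequences}\label{sec:main}

\paragraph{Notations.}
Tokens lie on the unit sphere $S^{d-1}$, and $x_{1:t}=(x_1,\dots,x_t)$. We set
\[
k(x,x')=e^{\ip{x}{x'}-1},\qquad m=e^{-2},
\]
so that $m\le k\le1$ and $k(x,x)=1$. We write $n\wedge T=\min(n,T)$. Constants $C$ may change from line to line.

\subsection{Framework}

\paragraph{The network.}
We use the softmax layer of \citet{sp}, with step size $\eta\in(0,2)$. It acts on their augmented tokens, which we take as given: $(x_{t-1},0,x_t,1,x_t,u_t)$ for $t>1$, and $(0,1,x_1,1,0,u_1)$ for $t=1$. The first head has scores $\ip{x_t}{x_s}$ and values $-\eta u_s$. The second has scores $\ip{x_t}{x_{s-1}}+1_{s=1}$, with $x_0=0$, and values $\eta1_{s>1}x_s$. Both heads write to the last block. Their softmax denominators coincide because $\|x_t\|=1$. Starting from $u^0=0$, the layers therefore compute
\begin{equation}\label{eq:ckd}
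u_t^{j+1}=u_t^j-\frac{\eta}{D_t}\sum_{s\le t}k(x_t,x_s)\big(u_s^j-1_{s<t}\,x_{s+1}\big),
\qquad D_t=\sum_{s\le t}k(x_t,x_s).
\end{equation}
The output at depth $n\ge1$ is $\Mm^n(x_{1:t})=u_t^n$. Its limit as $n\to\infty$ is denoted by $\Mm^\infty(x_{1:t})$.

\paragraph{The data.}
We consider two classes of sequences.

\begin{asp}[Noisy dynamics]\label{asp:dyn}
The tokens satisfy $x_{t+1}=f(x_t)+\eps_t$ with $\EE[\eps_t\mid x_{1:t}]=0$. Either $f:S^{d-1}\to\RR^d$ is continuous, or $f$ is measurable and all the $x_t$ have the same law $\pi$. We put $\sigma^2=\sup_t\EE\|\eps_t\|^2$.
\end{asp}

\begin{asp}[Markov chains with a spectral gap]\label{asp:gap}
The tokens form a stationary Markov chain with marginal $\pi$ and transition operator $P$, and $I-P$ is invertible on the mean-zero functions of $L^2(\pi)$.
\end{asp}

Assumption~\ref{asp:gap} implies Assumption~\ref{asp:dyn} with $f(x)=\EE[x_2\mid x_1=x]$, and $\sigma^2$ is then the Bayes risk. It requires neither reversibility nor regularity of $f$. It holds for every stationary irreducible chain on a finite vocabulary. It also holds if $P(x,\cdot)\ge\delta\pi$ for some $\delta>0$, since $P$ then has norm at most $1-\delta$ on mean-zero functions.

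We measure performance by the loss averaged over positions, as in next-token training. The risk and the excess risk are
\[
\Rr(n,T)=\frac1T\sum_{t\le T}\EE\|\Mm^n(x_{1:t})-x_{t+1}\|^2,\qquad
\Ee(n,T)=\frac1T\sum_{t\le T}\EE\|\Mm^n(x_{1:t})-f(x_t)\|^2.
\]
They differ by $\frac1T\sum_{t\le T}\EE\|\eps_t\|^2$. The value $n=\infty$ is allowed.

\subsection{Main results}

Let $\kappa(x)=\int k(x,x')\,d\pi(x')\in[m,1]$.

\begin{thm}[Depth--context law]\label{thm:law}
Let $0<\eta\le m/4$. Under Assumption~\ref{asp:gap}, there is a continuous function $\Psi:[0,\infty]\to[0,\infty)$, depending only on the chain, such that
\[
\Rr(n,T)\longrightarrow\sigma^2+\int_0^1\Psi(\eta c/s)\,ds
\qquad\text{whenever } n,T\to\infty \text{ and } n/T\to c\in[0,\infty].
\]
It has the following properties.
\begin{itemize}
\item $\Psi(0)=0$ and $\Psi(\infty)=\sigma^2$. Thus $\Rr\to\sigma^2$ if $n\ll T$, and $\Rr\to2\sigma^2$ if $n\gg T$.
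\item $C^{-1}\sigma^2\min(1,\tau)\le\Psi(\tau)\le C\sigma^2\min(1,\tau)$, with $C$ an absolute constant.
\item If $\kappa$ is constant $\pi$-almost everywhere, then $\Psi(\tau)=\sigma^2(1-e^{-\tau/\kappa})$.
\end{itemize}
\end{thm}

The general formula for $\Psi$ is \eqref{eq:psi}. Since the network is causal, we may subtract the statements for $T$ and $\lfloor aT\rfloor$ to get the average risk over positions in $(aT,T]$. In this sense, $\sigma^2+\Psi(\eta n/t)$ is the risk near position $t$.

The upper bound needs much less than Assumption~\ref{asp:gap}. Let $\ell(r)=r\log(e/r)$ for $r\le1$, and $\ell(r)=1$ for $r\ge1$.

\begin{thm}[Universality]\label{thm:univ}
Let $0<\eta\le m/4$. Under Assumption~\ref{asp:dyn}, for all $n$ and $T$,
\[
\Ee(n,T)\le\delta_f(n\wedge T)+C\sigma^2\,\ell(n/T).
\]
Here $C$ is absolute and $\delta_f(j)\to0$ as $j\to\infty$. The function $\delta_f$ depends only on $f$ and $\eta$, and on $\pi$ in the measurable case. If $f$ is a polynomial, then $\delta_f(j)=O(j^{-1/2})$.
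\end{thm}

In particular, on every orbit of every continuous map of the sphere, the mean squared error tends to zero as $n,T\to\infty$, with no relation imposed between $n$ and $T$.

\begin{cor}[Universal depths]\label{cor:window}
Let $0<\eta\le m/4$. A schedule $n(T)$ satisfies $\Ee(n(T),T)\to0$ for every process of Assumption~\ref{asp:dyn} if and only if $n(T)\to\infty$ and $n(T)/T\to0$.
\end{cor}

Our last result concerns the final token, with no averaging. \citet[Remark 1]{sp} conjectured that, on their sequences, $\Mm^n(x_{1:t})-\Mm^\infty(x_{1:t})\to0$ when $n,t\to\infty$ and $t/n\to0$.

\begin{thm}[The depth conjecture]\label{thm:conj}
Let $x_{t+1}=f(x_t)$, where $f$ is linear and orthogonal or the sequence is periodic.
\begin{itemize}
\item[(a)] For every $\eta\in(0,2)$ there are $\gamma>0$, depending only on $\eta$, and $C<\infty$ such that
\[
\|\Mm^n(x_{1:t})-\Mm^\infty(x_{1:t})\|\le Ce^{-\gamma n/t}\qquad\text{for all }n\ge t\ge1.
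\]
\item[(b)] If $\eta\le m/4$, then $\sup_{t\ge1}\|\Mm^n(x_{1:t})-\Mm^\infty(x_{1:t})\|\to0$ as $n\to\infty$. Hence $\Mm^n(x_{1:t})-x_{t+1}\to0$ as $n,t\to\infty$, however slowly $n$ grows.
\end{itemize}
\end{thm}

\section{Causal Kernel Descent at Finite Depth}\label{sec:method}

\subsection{Stability in depth}

\paragraph{Matrix form.}
Fix $T$. Let $y_t=x_{t+1}$ and $D=\mathrm{diag}(D_t)$, and define the $T\times T$ matrices
\[
L_{ts}=1_{s\le t}\,k(x_t,x_s),\qquad A=D^{-1}L,\qquad Q=I-\eta A,\qquad V=I-L^{-1}.
\]
Then \eqref{eq:ckd} reads $u^{j+1}=u^j-\eta A(u^j-Vy)$, so that
\begin{equation}\label{eq:closed}
u^n=(I-Q^n)Vy,\qquad u^\infty=Vy.
\end{equation}
We set $Q^\infty=0$. These matrices act on each of the $d$ coordinates separately, so we state estimates for scalar sequences. They are lower triangular, and row $t$ of any product of them depends only on $x_{1:t}$. We write $|v|^2=\sum_t\|v_t\|^2$, and $g_x=(g(x_t))_{t\le T}$ for a function $g$ on the sphere.

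\paragraph{The energy identity.}
Let $\Hh$ be the reproducing kernel Hilbert space of $k$ on the sphere, with $\phi(x)=k(x,\cdot)$ and $\phi_t=\phi(x_t)$. A power series $\sum c_\alpha x^\alpha$ has squared $\Hh$-norm at most $e\sum\alpha!\,c_\alpha^2$. Thus $\Hh$ contains the polynomials. Moreover, since $\sum_\alpha(\alpha+\beta)!/(\alpha!)^2<\infty$ for each multi-index $\beta$,
\begin{equation}\label{eq:mult}
G_g:=\sup_{x}\|g\,\phi(x)\|_\Hh<\infty\qquad\text{for every polynomial }g.
\end{equation}
Put $S_t(v)=\sum_{s\le t}v_s\phi_s$, so that $(Lv)_t=\ip{S_t(v)}{\phi_t}$. Expanding $\|S_t-v_t\phi_t\|_\Hh^2$ gives
\begin{equation}\label{eq:energy}
2v_t(Lv)_t=v_t^2+\|S_t(v)\|_\Hh^2-\|S_{t-1}(v)\|_\Hh^2.
\end{equation}
The vectors $Z_t(b)=S_t(L^{-1}b)$ are the Kaczmarz iterates with labels $b$. With $\Pi_t=I-\phi_t\phi_t^*$ and $Z_0=0$,
\begin{equation}\label{eq:kacz}
Z_t=\Pi_tZ_{t-1}+b_t\phi_t,\qquad (Vb)_t=\ip{Z_{t-1}}{\phi_t}.
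\end{equation}
Summing \eqref{eq:energy} over $t$, first with $v=L^{-1}b$ and then with $v=L^{-1}h_x$ for $h\in\Hh$, we get
\begin{equation}\label{eq:lossless}
|Vb|^2+\|Z_T(b)\|_\Hh^2=|b|^2,\qquad
|L^{-1}h_x|^2+\|Z_T(h_x)-h\|_\Hh^2=\|h\|_\Hh^2.
\end{equation}
In particular $\|V\|\le1$ and $\|L^{-1}\|\le2$.

\paragraph{A norm adapted to softmax.}
The matrix $Q$ is not normal, so its eigenvalues do not control its powers uniformly in $T$. We use the weights $w_t=D_t/t\in[m,1]$ and the inner product $\ip{v}{v'}_w=\sum_tw_tv_tv'_t$. Its norm $|\cdot|_w$ satisfies $\sqrt m\,|v|\le|v|_w\le|v|$.

\begin{prop}[Contraction]\label{prop:stab}
For every token sequence and every $v$,
\begin{equation}\label{eq:hardy}
2\ip{Av}{v}_w=\sum_{t\le T}\frac{v_t^2}{t}+\sum_{t<T}\frac{\|S_t(v)\|_\Hh^2}{t(t+1)}+\frac{\|S_T(v)\|_\Hh^2}{T}.
\end{equation}
If $0<\eta\le m/4$, then $\|Q\|_w^2\le1-\eta/(2T)$ and $\|AQ^n\|_w\le1/(\eta\sqrt n)$.
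\end{prop}

The last two terms of \eqref{eq:hardy} damp smooth functions of the token in a number of layers that does not depend on $T$.

\begin{prop}[Smooth signals]\label{prop:smooth}
Let $0<\eta\le m/4$. For every token sequence, every polynomial $g$ and every $z\in\RR^T$,
\[
|Q^ng_x|_w\le CG_g\sqrt T\,n^{-1/4},\qquad |(AQ^nz)_T|\le Cn^{-1/4}\max_t|z_t|,
\]
where $C$ depends only on $\eta$.
\end{prop}

These two propositions, proved in Appendices~\ref{pf:stab} and~\ref{pf:smooth}, lead to Theorem~\ref{thm:univ}. They also give a guarantee with no probabilistic model.

\begin{rem}[Individual sequences]\label{rem:regret}
Let $0<\eta\le m/4$, $n\to\infty$ and $n/T\to0$. For every continuous $g$, we have $|y-u^n|_w\le|y-g_x|_w+o(\sqrt T)$, uniformly over all token sequences. See Appendix~\ref{pf:univ}.
\end{rem}

\subsection{The joint limit in depth and sequence length}

Under Assumption~\ref{asp:gap}, extend the chain to $t\in\mathbb Z$ on its canonical space $\Omega$, with shift $\theta$. From now on $x_0$ denotes the state of this chain at time $0$. For a random variable $b$ on $\Omega$, write $b_t=b\circ\theta^t$, and let $(b_t)$ be the sequence of these values for $1\le t\le T$. We denote the norm of $L^2(\Omega)$ by $\|\cdot\|_2$, and put $\|v\|_T^2=\frac1T\EE|v|^2$ for a random sequence $v$.

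\begin{prop}[Infinite depth is an isometry]\label{prop:iso}
There is a linear isometry $\bV$ of $L^2(\Omega)$ such that $\|V(b_t)-((\bV b)_t)\|_T\to0$ for every $b\in L^2(\Omega)$.
\end{prop}

\begin{proofsketch}
By \eqref{eq:lossless}, the main point is that $Z_T$ stores only $o(T)$ energy. The terms of $Z_T=\sum_s\Pi_T\cdots\Pi_{s+1}b_s\phi_s$ need not be orthogonal, even when $b$ is the noise, because $b_s$ affects later projections. We therefore use martingales in \emph{reversed} time. Gordin's decomposition then leaves a remainder which is again a Kaczmarz label, and which depends on one token fewer. An induction concludes; see Appendix~\ref{pf:iso}.
\end{proofsketch}

Write $\kappa$ also for multiplication by $\kappa(x_0)$, and let $\ip{b}{b'}_\kappa=\EE[\kappa bb']$. Define
\[
\bB=(I-\bV)\kappa,\qquad \Xx=\overline{\operatorname{ran}\bB}.
\]
The operator $s\bB$ is the limit of $(TA)^{-1}$ near position $sT$.

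\begin{prop}[Scaling limit]\label{prop:limit}
The restriction of $\bB$ to $\Xx$ has a densely defined inverse $\bA$, and $-\bA$ generates a strongly continuous semigroup $\bQ(\tau)$ on $\Xx$ with
\begin{equation}\label{eq:diss}
\|\bQ(\tau)v\|_\kappa^2=\|v\|_\kappa^2-\int_0^\tau\|\bQ(r)v\|_2^2\,dr.
\end{equation}
If $0<\eta\le m/4$, $T\to\infty$, $n/T\to c<\infty$ and $v\in\Xx$, then
\[
\big\|Q^n(v_t)-\big((\bQ(\eta cT/t)v)_t\big)\big\|_T\to0.
\]
\end{prop}

The proof is in Appendix~\ref{pf:limit}. With $\eps=x_1-f(x_0)$, the function in Theorem~\ref{thm:law} is
\begin{equation}\label{eq:psi}
\Psi(\tau)=\|(I-\bQ(\tau))\bV\eps\|_2^2.
\end{equation}
The closed form has a simple interpretation. The vectors $\eps,\bV\eps,\bV^2\eps,\dots$ are orthogonal, so $\bV$ acts on them as multiplication by $z$ acts on the Hardy space $H^2$. For constant $\kappa$, the network filters the noise by $z(1-e^{-\tau/(\kappa(1-z))})$. The squared $H^2$ norm of this function is $1-e^{-\tau/\kappa}$.

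\subsection{Linear and periodic sequences}

For large step sizes Proposition~\ref{prop:stab} gives no contraction. The following bound replaces it once $n\ge T$.

\begin{prop}[All step sizes]\label{prop:all}
For every $\eta\in(0,2)$ there are $C,\gamma>0$ such that, for every token sequence and all $n\ge T$,
\[
\|Q^n\|+\sqrt T\,\|AQ^n\|\le Ce^{-\gamma n/T}.
\]
\end{prop}

Since $|Vy|\le\sqrt T$, a depth of order $t\log t$ suffices to approach $\Mm^\infty(x_{1:t})$ on any sequence. The next result removes the logarithm for the sequences in the conjecture.

\begin{prop}[Bounded preimage]\label{prop:pre}
For the sequences of Theorem~\ref{thm:conj}, $\mu=L^{-1}y$ satisfies $\sum_{t\ge1}\|\mu_t\|^2<\infty$, and $z=A^{-1}y$ satisfies $\sup_{t\ge1}\|z_t\|<\infty$.
\end{prop}

By triangularity, $\mu_t$ and $z_t$ do not depend on $T\ge t$. The proofs are in Appendices~\ref{pf:all} and~\ref{pf:pre}.

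\section{Examples}\label{sec:examples}

\paragraph{Noisy volume-preserving maps.}
Let $F$ be any measurable map of the sphere that preserves the uniform law. Draw $x_{t+1}$ with density proportional to $e^{\beta\ip{F(x_t)}{\cdot}}$, and start from a uniform $x_1$. Assumption~\ref{asp:gap} holds, and $\kappa$ is a constant that depends only on $d$. Hence
\begin{equation}\label{eq:curve}
\frac{\Rr(n,T)}{\sigma^2}\longrightarrow2-\int_0^1e^{-\eta c/(\kappa s)}\,ds.
\end{equation}
This curve depends neither on $F$ nor on $\beta$. It equals about $1.05$, $1.28$ and $1.85$ when $\eta c/\kappa$ is $0.01$, $0.1$ and $1$.

\paragraph{Finite vocabularies.}
Encode $d$ symbols as one-hot vectors. Theorem~\ref{thm:law} applies to every stationary irreducible chain, and $\Rr$ is the Brier score. If the transition matrix is doubly stochastic and $\sigma>0$, then \eqref{eq:curve} holds with $\kappa=(1+(d-1)/e)/d$.

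\paragraph{Nonlinear rotations.}
Instance (4) of \citet{sp}, with the parameter $q=2$ used in their experiment, is $z_j\mapsto e^{i\theta_j}z_j^2/|z_j|$ in suitable complex coordinates. This map is continuous, so Theorem~\ref{thm:univ} applies at finite depth. The moduli $|z_j|$ are conserved, so the map agrees with a polynomial on each orbit. By \eqref{eq:lossless}, the infinite-depth errors are square summable, which accounts for the convergence they observed.

\section*{Conclusion}

Causal kernel descent fits the dynamics in a number of layers independent of the context length, and fits the noise in a number of layers proportional to it. Between these two scales the network is Bayes optimal. Beyond the second, on Markov chains with a spectral gap, its risk doubles.

Theorems~\ref{thm:law} and~\ref{thm:univ} concern position-averaged risk and step sizes $\eta\le e^{-2}/4$, a threshold we have not optimized. We do not prove their analogues for a single position. All our results concern prescribed weights, and whether trained looped Transformers show the same transition remains open.

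\appendix
\section{Proofs}\label{app}

We drop the subscript $\Hh$ from norms when no confusion can arise.

\subsection{Proof of Proposition~\ref{prop:stab}}\label{pf:stab}

We have $\ip{Av}{v}_w=\sum_tv_t(Lv)_t/t$. Dividing \eqref{eq:energy} by $t$ and summing by parts gives \eqref{eq:hardy}. In that identity the coefficient of $\|S_t\|^2$ is at least $1/(2t^2)$. Since $|(Lv)_t|\le\|S_t\|$ and $D_t\ge mt$,
\[
|Av|_w^2=\sum_t\frac{(Lv)_t^2}{tD_t}\le\frac1m\sum_t\frac{\|S_t\|^2}{t^2}\le\frac4m\ip{Av}{v}_w.
\]
For $\eta\le m/4$ this gives $\eta^2|Av|_w^2\le\eta\ip{Av}{v}_w$. Expanding $|v-\eta Av|_w^2$, we find
\[
|Qv|_w^2\le|v|_w^2-\eta\ip{Av}{v}_w\le|v|_w^2-\eta^2|Av|_w^2.
\]
By \eqref{eq:hardy}, $\ip{Av}{v}_w\ge|v|_w^2/(2T)$, which proves the bound on $\|Q\|_w$. Telescoping gives $\eta^2\sum_{j<n}|AQ^jv|_w^2\le|v|_w^2$. The terms of this sum are nonincreasing, because $Q$ is a contraction that commutes with $A$. Hence $n\eta^2|AQ^nv|_w^2\le|v|_w^2$. \qed

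\subsection{Proof of Proposition~\ref{prop:smooth}}\label{pf:smooth}

Adjoints are taken for $\ip{\cdot}{\cdot}_w$. We first show that
\begin{equation}\label{eq:dual}
\text{if }\ |\ip{a}{v}_w|\le K\ip{Av}{v}_w^{1/2}\ \text{ for all }v,
\quad\text{then}\quad |Q^na|_w,\ |Q^{*n}a|_w\le K\eta^{-1/2}n^{-1/4}.
\end{equation}
Let $\lambda=1/(\eta\sqrt n)$ and $v=(\lambda+A)^{-1}a$. Then $\lambda|v|_w^2+\ip{Av}{v}_w\le K\ip{Av}{v}_w^{1/2}$, so $\lambda|v|_w^2\le K^2/4$. By Proposition~\ref{prop:stab},
\[
|Q^na|_w\le\lambda|v|_w+|AQ^nv|_w\le2\lambda|v|_w\le K\sqrt\lambda.
\]
The same argument applies to $A^*$, which has the same quadratic form. This proves \eqref{eq:dual}.

Let $h_t=\frac1t\sum_{s\le t}g\,\phi_s\in\Hh$. Then $w_tg(x_t)=\ip{h_t}{\phi_t}$. By \eqref{eq:mult}, $\|h_t\|\le G_g$ and $\|h_t-h_{t+1}\|\le2G_g/(t+1)$. Summation by parts gives
\[
\ip{g_x}{v}_w=\sum_t\ip{h_t}{S_t-S_{t-1}}=\ip{h_T}{S_T}+\sum_{t<T}\ip{h_t-h_{t+1}}{S_t}.
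\]
By Cauchy--Schwarz and \eqref{eq:hardy}, the modulus of this sum is at most $G_g\sqrt{10T}\ip{Av}{v}_w^{1/2}$. The first claim follows from \eqref{eq:dual}.

For the second, define $a$ by $\ip{a}{v}_w=(Av)_T$. Since $|(Av)_T|\le\|S_T\|/(mT)$, \eqref{eq:hardy} shows that \eqref{eq:dual} applies with $K=\sqrt2/(m\sqrt T)$. It remains to write $(AQ^nz)_T=\ip{Q^{*n}a}{z}_w$ and use $|z|_w\le\sqrt T\max_t|z_t|$. \qed

\subsection{Proof of Theorem~\ref{thm:univ} and Remark~\ref{rem:regret}}\label{pf:univ}

Let $N=Q^n+(I-Q^n)L^{-1}$. By \eqref{eq:closed}, $y-u^n=Ny$, and
\begin{equation}\label{eq:bv}
u^n-f_x=-Nf_x+(I-Q^n)V(\eps_t).
\end{equation}

\paragraph{Bias.}
We have $|Nv|_w\le5|v|$. For a polynomial map $g$, Proposition~\ref{prop:smooth} and \eqref{eq:lossless} give $|Ng_x|_w\le C_g(\sqrt Tn^{-1/4}+1)$. Therefore
\begin{equation}\label{eq:bias}
\frac1T\EE|Nf_x|^2\le\inf_g\Big\{C\|f-g\|^2+C_g\,(n\wedge T)^{-1/2}\Big\},
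\end{equation}
where the infimum is over polynomial maps. The norm of $f-g$ is the uniform norm in the continuous case, in which the bound holds for each sequence. It is the $L^2(\pi)$ norm in the measurable case. In both cases polynomials approximate $f$, so the right side tends to $0$ as $n\wedge T\to\infty$. We let $\delta_f(n\wedge T)$ be twice this right side.

\paragraph{Variance.}
We use $(I-Q^n)V=(I-Q^n)-(I-Q^n)L^{-1}$. Since $Q^n$ is a contraction, $|(I-Q^n)v|_w^2\le2\ip{(I-Q^n)v}{v}_w$ for all $v$. For $s<t$, the variable $w_t(Q^n)_{ts}\eps_s$ is a function of $x_{1:t}$, and so is uncorrelated with $\eps_t$. Only diagonal terms remain:
\[
\EE|(I-Q^n)(\eps_t)|_w^2\le2\,\EE\sum_tw_t\big(1-(1-\eta/D_t)^n\big)\|\eps_t\|^2\le2\sigma^2\sum_{t\le T}\min(1,n/t).
\]
Next, let $r$ be any sequence. On the part of $r$ supported on $t\le n$, we use $\|L^{-1}\|\le2$. On the rest, we use $(I-Q^n)L^{-1}=\eta\sum_{j<n}Q^jD^{-1}$. This gives
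\begin{equation}\label{eq:diag}
|(I-Q^n)L^{-1}r|_w\le4\Big(\sum_{t\le n}\|r_t\|^2\Big)^{1/2}+\eta n\Big(\sum_{t>n}\frac{\|r_t\|^2}{mt^2}\Big)^{1/2}
\le5\Big(\sum_{t}\min(1,n/t)^2\|r_t\|^2\Big)^{1/2}.
\end{equation}
Take $r=(\eps_t)$. The theorem follows from $\sum_{t\le T}\min(1,n/t)\le T\ell(n/T)$.

For Remark~\ref{rem:regret}, let $r=y-g_x$ and write $Ny=Q^nr+(I-Q^n)L^{-1}r+Ng_x$. The first term has $w$-norm at most $|r|_w$. The second is $O(\sqrt n)$ by \eqref{eq:diag}, and the third is $o(\sqrt T)$ by \eqref{eq:bias}. \qed

\subsection{Proof of Proposition~\ref{prop:iso}}\label{pf:iso}

Call $b\in L^2(\Omega)$ \emph{good} if $\EE\|Z_T((b_t))\|^2=o(T)$ and there is $b'\in L^2(\Omega)$ with $\|V(b_t)-(b'_t)\|_T\to0$. Such a $b'$ is unique and linear in $b$, and $\|b'\|_2=\|b\|_2$ by \eqref{eq:lossless}. The same identity shows that the good variables form a closed subspace. It is therefore enough to prove that functions of finitely many tokens are good.

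Let $\Gg_t=\sigma(x_s:s\ge t)$, and let $\Hh_\pi$ be the closed span of $\{\phi(x):x\in\operatorname{supp}\pi\}$. The chain is ergodic, because the only fixed points of $P$ in $L^2(\pi)$ are constants.

\paragraph{Step 1: functions of $x_0$ are good.}
For $b=h(x_0)$ with $h\in\Hh$, this follows from the second identity in \eqref{eq:lossless}, with $b'=b$. Such functions are dense in $L^2(\pi)$.

\paragraph{Step 2: almost surely, $\Pi_T\cdots\Pi_1\to0$ strongly on $\Hh_\pi$.}
The decreasing limit $q(h)=\lim_T\|\Pi_T\cdots\Pi_1h\|$ is a random seminorm bounded by $\|h\|$. Consider the linear map $Z_T=S_TL^{-1}:\RR^T\to\Hh$. By \eqref{eq:kacz} its columns are $\Pi_T\cdots\Pi_{s+1}\phi_s$, and by \eqref{eq:lossless} it is a contraction. For an orthogonal projection $E$ of finite rank $r$, its Hilbert--Schmidt norm satisfies
\[
\sum_{s\le T}\|\Pi_T\cdots\Pi_{s+1}\phi_s\|^2=\|EZ_T\|_{\rm HS}^2+\|(I-E)S_TL^{-1}\|_{\rm HS}^2\le r+4T\sup_x\|(I-E)\phi(x)\|^2.
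\]
The set $\phi(S^{d-1})$ is compact, so the supremum can be made arbitrarily small. The left side is thus $o(T)$, uniformly over token sequences. By stationarity its expectation is at least $T\,\EE q(\phi_0)^2$. Hence $q(\phi_0)=0$ almost surely.

By stationarity again, $q(\Pi_0\cdots\Pi_{-j+1}\phi_{-j})=0$ for all $j\ge1$. This vector differs from $\phi_{-j}$ by a linear combination of $\phi_0,\dots,\phi_{-j+1}$. By induction, $q(\phi_{-j})=0$ for all $j$. By ergodicity the past tokens are almost surely dense in $\operatorname{supp}\pi$, so $q=0$ on $\Hh_\pi$.

\paragraph{Step 3: reversed martingale inputs.}
Let $i\ge0$, and let $\Delta\in L^2(\Omega;\Hh_\pi)$ be $\Gg_{-i}$-measurable with $\EE[\Delta\mid\Gg_{-i+1}]=0$. Define $Y_0=0$ and $Y_t=\Pi_tY_{t-1}+\Delta_t$. We claim that
\begin{equation}\label{eq:rev}
\EE\|Y_T\|^2=o(T),\qquad\text{and}\qquad\|\ip{Y_{t-1}}{\phi_t}-\xi_t\|_2\to0\ \text{ for some }\xi\in L^2(\Omega).
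\end{equation}
In $Y_T=\sum_{s\le T}\Pi_T\cdots\Pi_{s+1}\Delta_s$, the term of index $s$ is $\Gg_{s-i}$-measurable. Its projections are $\Gg_{s-i+1}$-measurable, so its conditional mean given $\Gg_{s-i+1}$ is zero. The terms are therefore orthogonal, and
\[
\EE\|Y_T\|^2=\sum_{j=0}^{T-1}\EE\|\Pi_j\cdots\Pi_1\Delta\|^2.
\]
This is $o(T)$ by Step 2 and dominated convergence. Next,
\[
\ip{Y_{t-1}}{\phi_t}=\sum_{j=1}^{t-1}\xi^{(j)}\circ\theta^t,\qquad
\xi^{(j)}=\ip{\Pi_{j-1}\cdots\Pi_1\Delta}{\phi_j}\circ\theta^{-j}.
\]
The $\xi^{(j)}$ are orthogonal for the same reason. Telescoping $\ip{h}{\phi_j}^2=\|h\|^2-\|\Pi_jh\|^2$ gives $\sum_j\|\xi^{(j)}\|_2^2\le\EE\|\Delta\|^2$. So $\xi=\sum_{j\ge1}\xi^{(j)}$ converges in $L^2(\Omega)$, which proves \eqref{eq:rev}.

\paragraph{Step 4: functions of $(x_0,\dots,x_r)$ are good.}
We use induction on $r$, the case $r=0$ being Step 1. Let $r\ge1$. By Step 1 we may assume $\EE[b\mid x_0]=0$. Then $F=b\phi_0$ has mean zero.

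Define $\Kk G=\EE[G\circ\theta^{-1}\mid\Gg_0]$. By the Markov property, for $j\ge1$, $\Kk$ sends functions of $(x_0,\dots,x_j)$ to functions of $(x_0,\dots,x_{j-1})$. On functions of $x_0$ it is the adjoint $P^*$. By Assumption~\ref{asp:gap}, $I-P^*$ is invertible on mean-zero functions. This extends to $\Hh_\pi$-valued functions, coordinate by coordinate in an orthonormal basis. We can thus define
\[
U=\sum_{j=1}^{r-1}\Kk^jF+(I-P^*)^{-1}\Kk^rF\in L^2(\Omega;\Hh_\pi).
\]
It is a function of $(x_0,\dots,x_{r-1})$, and $U-\Kk U=\Kk F$. The variable $\Delta=F+U-U\circ\theta$ is $\Gg_0$-measurable, and
\[
\EE[\Delta\mid\Gg_1]=(\Kk F+\Kk U-U)\circ\theta=0.
\]
Let $Y$ be the process of Step 3 for this $\Delta$. Let $\beta=-\ip{U}{\phi_0}$, which is good by the induction hypothesis. By \eqref{eq:kacz}, the vectors $\tilde Z_t=Z_t((b_s))-U_{t+1}$ satisfy
\[
\tilde Z_t=\Pi_t\tilde Z_{t-1}+\Delta_t+\beta_t\phi_t,\qquad \tilde Z_0=-U_1.
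\]
Solving this linear recursion gives
\begin{align*}
Z_t((b_s))&=U_{t+1}+Y_t+Z_t((\beta_s))-\Pi_t\cdots\Pi_1U_1,\\
(V(b_s))_t&=-\beta_t+\ip{Y_{t-1}}{\phi_t}+(V(\beta_s))_t-\ip{\Pi_{t-1}\cdots\Pi_1U_1}{\phi_t}.
\end{align*}
Each term in the first line has mean square $o(t)$. In the second line, the squares of the last term sum to at most $\|U_1\|^2$. Hence $b$ is good, with $b'=-\beta+\xi+\beta'$.

\paragraph{Step 5: functions of $(x_{-r},\dots,x_r)$ are good.}
Write $b=\EE[b\mid\Gg_0]+\sum_{i=1}^rb^{(i)}$, where $b^{(i)}=\EE[b\mid\Gg_{-i}]-\EE[b\mid\Gg_{-i+1}]$. The first term is a function of $(x_0,\dots,x_r)$ by the Markov property, so Step 4 applies. Each $b^{(i)}$ is good by \eqref{eq:kacz} and Step 3 with $\Delta=b^{(i)}\phi_0$. \qed

\subsection{Proof of Proposition~\ref{prop:limit}}\label{pf:limit}

\paragraph{The semigroup.}
Since $\bV$ is an isometry,
\begin{equation}\label{eq:accr}
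2\ip{\bB b}{b}_\kappa=2\ip{(I-\bV)\kappa b}{\kappa b}=\|\bB b\|_2^2.
\end{equation}
If $b$ is $\kappa$-orthogonal to $\Xx$, this gives $\bB b=0$. Conversely, if $\bB b=0$, polarizing \eqref{eq:accr} gives $\ip{\bB a}{b}_\kappa=0$ for all $a$. So $\ker\bB$ is the $\kappa$-orthogonal complement of $\Xx$. Hence $\bB|_\Xx$ is injective with dense range in $\Xx$, and $\bA\bB$ is the $\kappa$-orthogonal projection onto $\Xx$.

By \eqref{eq:accr}, $2\ip{\bA v}{v}_\kappa=\|v\|_2^2$ on the domain of $\bA$. Also $I+\bA$ is onto, because $(I+\bA)\bB=I+\bB$ is bounded and coercive on $\Xx$. The Lumer--Phillips theorem \citep[Section 1.4]{pazy} states that if a densely defined operator $\bA$ on a Hilbert space has a nonnegative quadratic form and $I+\bA$ is onto, then $-\bA$ generates a strongly continuous contraction semigroup. Identity \eqref{eq:diss} follows by differentiation on the domain of $\bA$, and then by density.

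\paragraph{Convergence of the inverses.}
Let $\Ww=L^2([0,1];L^2(\Omega))$, with variable $s\in[0,1]$. For $\psi\in\Ww$ define the random sequence
\[
(J_T\psi)_t=\Big(T\int_{(t-1)/T}^{t/T}\psi(s)\,ds\Big)\circ\theta^t.
\]
Then $\|J_T\psi\|_T\le\|\psi\|_\Ww$. For uniformly bounded random matrices $X_T$ and a bounded operator $\mathbf X$ on $\Ww$, write $X_T\leadsto\mathbf X$ if $\|X_TJ_T\psi-J_T\mathbf X\psi\|_T\to0$ for all $\psi$. This relation is preserved by sums and products, and the convergence is uniform on compact subsets of $\Ww$. It suffices to check it for $\psi=1_{(a,1]}(s)\,b$ with $b\in L^2(\Omega)$. In that case $(J_T\psi)_t=1_{t>\lceil aT\rceil}b_t$, except at one index.

On such a sequence, $V$ runs the recursion \eqref{eq:kacz} from time $\lceil aT\rceil$. Stationarity and Proposition~\ref{prop:iso} give $V\leadsto\bV$. By the ergodic theorem in $\Hh$,
\begin{equation}\label{eq:erg}
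|D_t/t-\kappa(x_t)|\le\Big\|\frac1t\sum_{j\le t}\phi_j-\EE\phi_0\Big\|\to0\qquad\text{almost surely}.
\end{equation}
The left side is bounded and the $b_t^2$ are uniformly integrable, so $D/T\leadsto s\kappa$. It follows that
\[
B_T:=L^{-1}D/T\leadsto s\bB,\qquad\text{where }AB_T=I/T.
\]

\paragraph{Convergence of the powers.}
We show that, for $a>0$ and $v\in\Xx$,
\begin{equation}\label{eq:lax}
\big\|Q^nJ_T[1_{s>a}v]-J_T[1_{s>a}\bQ(\eta c/s)v]\big\|_T\to0.
\end{equation}
All powers of $Q$ have norm at most $m^{-1/2}$. By density we may therefore assume $v=\bB v_1$, with $v_1$ in the domain of $\bA$. Let $\psi(\tau)\in\Ww$ be the function $s\mapsto1_{s>a}\,s^{-1}\bQ(\tau/s)v_1$. It is continuously differentiable in $\tau\ge0$, and
\[
s\bB\psi'(\tau)=-\psi(\tau),\qquad s\bB\psi(\tau)=1_{s>a}\bQ(\tau/s)v.
\]
Put $\tau_j=\eta j/T$ and $v^j=B_TJ_T\psi(\tau_j)$. Then $Qv^j=v^j-\frac\eta TJ_T\psi(\tau_j)$, so
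\[
v^{j+1}-Qv^j=\int_{\tau_j}^{\tau_{j+1}}\Big[(B_TJ_T-J_Ts\bB)\psi'(\tau)+J_T\big(\psi(\tau_j)-\psi(\tau)\big)\Big]d\tau.
\]
For $j<n$, the variable $\tau$ stays in a fixed compact interval, on which $\psi'$ has compact range. Thus $\|v^{j+1}-Qv^j\|_T=o(1/T)$, uniformly in $j<n$. Summing these $O(T)$ errors gives $\|v^n-Q^nv^0\|_T\to0$. Using $B_T\leadsto s\bB$ for $v^0$ and $v^n$, and $\tau_n\to\eta c$, we obtain \eqref{eq:lax}.

Finally, $s\mapsto\bQ(\eta c/s)v$ is bounded on $(0,1]$ and uniformly continuous on $[a,1]$. We may thus replace its averages by its values at $t/T$, and let $a\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:law} and Corollary~\ref{cor:window}}

Here the operators act coordinatewise on $L^2(\Omega;\RR^d)$, and $\|\eps\|_2=\sigma$.

\paragraph{The noise lies in $\Xx$.}
For $j\ge1$, $V^j$ is strictly lower triangular. Entry $t$ of $V^j(\eps_s)$ is therefore a function of $x_{1:t}$, and is uncorrelated with $\eps_t$. By Proposition~\ref{prop:iso}, $\ip{\bV^j\eps}{\eps}=0$. So the vectors $\bV^j\eps$ are orthogonal, and $\frac1r\sum_{j<r}\bV^j\eps\to0$. The difference between $\eps$ and this average lies in $\operatorname{ran}(I-\bV)=\operatorname{ran}\bB$. Hence $\eps\in\Xx$, and also $\bV\eps=\eps-\bB(\eps/\kappa)\in\Xx$.

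\paragraph{The limit.}
Define $\Psi$ by \eqref{eq:psi}, with $\bQ(\infty)=0$. Since $\kappa\le1$, \eqref{eq:diss} implies
\begin{equation}\label{eq:decay}
\|\bQ(\tau)\|_\kappa\le e^{-\tau/2}.
\end{equation}
Thus $\Psi$ is continuous on $[0,\infty]$, with $\Psi(0)=0$ and $\Psi(\infty)=\|\bV\eps\|_2^2=\sigma^2$. By \eqref{eq:bv}, \eqref{eq:bias} and Proposition~\ref{prop:iso},
\[
\Ee(n,T)^{1/2}=\big\|(I-Q^n)((\bV\eps)_t)\big\|_T+o(1).
\]
If $c<\infty$, Proposition~\ref{prop:limit} gives $\Ee(n,T)=\frac1T\sum_{t\le T}\Psi(\eta cT/t)+o(1)$, and this Riemann sum converges to the stated integral. If $c=\infty$, then $\|Q^n\|\to0$ uniformly by Proposition~\ref{prop:stab}, so $\Ee(n,T)\to\sigma^2$.

\paragraph{An identity for the noise.}
Fix $a\in(0,1)$. As in Appendix~\ref{pf:univ}, off-diagonal terms have zero mean, so
\[
\frac1T\sum_{aT<t\le T}\EE\big[\kappa(x_t)\ip{(Q^n(\eps_s))_t}{\eps_t}\big]=\frac1T\sum_{aT<t\le T}\EE\big[\kappa(x_t)(1-\eta/D_t)^n\|\eps_t\|^2\big].
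\]
Let $\eta n/T\to\tau$, using Proposition~\ref{prop:limit} on the left and \eqref{eq:erg} on the right. Then divide by $1-a$ and let $a\to1$. We get $\ip{\bQ(\tau)\eps}{\eps}_\kappa=\EE[\kappa e^{-\tau/\kappa}\|\eps\|^2]$. With \eqref{eq:diss}, this yields
\begin{equation}\label{eq:Phi}
\Phi(\tau):=\|(I-\bQ(\tau))\eps\|_\kappa^2=2\,\EE\big[\kappa(1-e^{-\tau/\kappa})\|\eps\|^2\big]-\int_0^\tau\|\bQ(r)\eps\|_2^2\,dr.
\end{equation}

\paragraph{Constant $\kappa$.}
In this case \eqref{eq:diss} gives $\|\bQ(r)\eps\|_2^2=\sigma^2e^{-r/\kappa}$, so $\Phi(\tau)=\kappa\sigma^2(1-e^{-\tau/\kappa})$. On $\Xx$, the isometry $\bV=I-\bB/\kappa$ commutes with $\bQ(\tau)$. Hence $\Psi=\Phi/\kappa$, as claimed.

\paragraph{General $\kappa$.}
By \eqref{eq:Phi}, $\Phi(r)\le2r\sigma^2$, so $\|\bQ(r)\eps\|_2=\sigma(1+O(\sqrt r))$. Inserting this in \eqref{eq:Phi} gives $\Phi(\tau)=\sigma^2\tau(1+O(\sqrt\tau))$ for $\tau\le1$, with absolute constants. Since $\bA\bB$ is a $\kappa$-orthogonal projection,
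\[
\|(I-\bQ(\tau))(\eps-\bV\eps)\|_\kappa\le\tau\|\bA\bB(\eps/\kappa)\|_\kappa\le\tau\sigma/\sqrt m.
\]
Thus $\Psi(\tau)$ is comparable to $\sigma^2\tau$ for $\tau\le\tau_0$, where $\tau_0>0$ is absolute. For $\tau\ge\tau_0$, \eqref{eq:decay} gives $m(1-e^{-\tau_0/2})^2\sigma^2\le\Psi(\tau)\le4\sigma^2/m$. This proves Theorem~\ref{thm:law}.

\paragraph{The corollary.}
Sufficiency follows from Theorem~\ref{thm:univ}. If $n(T)\not\to\infty$, then $n(T)$ equals some fixed $n$ along a subsequence. On a constant token sequence, $Ay=y$ and $|L^{-1}y|=1$, so $\Ee(n,T)\to(1-\eta)^{2n}>0$. If $n(T)\to\infty$ but $n(T)/T\not\to0$, then $n(T)/T\to c\in(0,\infty]$ along a subsequence. Theorem~\ref{thm:law} then gives a positive limiting excess risk for every chain of Assumption~\ref{asp:gap} with $\sigma>0$, such as independent uniform tokens. \qed

\subsection{Proof of Proposition~\ref{prop:all}}\label{pf:all}

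We complexify all spaces. Constants depend only on $\eta$. Fix $\rho\in(1,2/\eta)$ and put $a=m/(64T)$. Let $\Gamma$ be the circle with diameter $[a,\rho]$. It encloses the eigenvalues $1/D_t\in[1/T,1]$ of $A$. For $\lambda\in\Gamma$ we have $|\lambda|^2=(a+\rho)\operatorname{Re}\lambda-a\rho$, and so
\begin{equation}\label{eq:circle}
\operatorname{Re}\lambda-a\le|\lambda|^2\le\rho\operatorname{Re}\lambda,\qquad
|1-\eta\lambda|\le e^{-\gamma_0\operatorname{Re}\lambda},\qquad\gamma_0=\eta(2-\eta\rho)/2.
\end{equation}
Write $X=T\operatorname{Re}\lambda\ge m/64$ and $R(\lambda)=(\lambda-A)^{-1}=-(L-\lambda D)^{-1}D$.

\paragraph{Step 1: $\|R(\lambda)\|\le CT(1+X)^C$ on $\Gamma$.}
Suppose $(L-\lambda D)v=b$. The complex form of \eqref{eq:energy} reads
\[
\|S_t\|^2-\|S_{t-1}\|^2+|v_t|^2=2\operatorname{Re}(\bar v_tb_t)+2D_t(\operatorname{Re}\lambda)|v_t|^2.
\]
By \eqref{eq:circle}, $2D_t\operatorname{Re}\lambda\le\frac12+2D_t|\lambda|^2$. Therefore
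\[
\|S_t\|^2-\|S_{t-1}\|^2+\tfrac14|v_t|^2\le4|b_t|^2+2D_t|\lambda|^2|v_t|^2.
\]
Let $t_0=1/(16|\lambda|^2)$. For $t\le t_0$, the last term is at most $|v_t|^2/8$.

For $t>t_0$ we claim that $|\lambda-1/D_t|\ge|\lambda|/C$. If $|\lambda|\le m/32$, then $1/D_t\le16|\lambda|^2/m\le|\lambda|/2$. Otherwise $\lambda$ stays at a positive distance from $[0,1]$, uniformly in $a\in[0,m/64]$, because $\Gamma$ meets the real axis only at $a$ and $\rho$. This proves the claim. Since $(1-\lambda D_t)v_t=b_t-\ip{S_{t-1}}{\phi_t}$, the last term is then at most $C(|b_t|^2+\|S_{t-1}\|^2)/t$.

It follows that $e_t=\|S_t\|^2+\frac18\sum_{s\le t}|v_s|^2$ satisfies $e_t\le(1+C1_{t>t_0}/t)\,e_{t-1}+C|b_t|^2$. Hence $|v|^2\le C(1+T/t_0)^C|b|^2$. As $T/t_0\le16\rho X$ and $\|D\|\le T$, Step 1 follows.

\paragraph{Step 2: comparison with the imaginary axis.}
By \eqref{eq:hardy}, $\|e^{-\tau A}\|_w^2\le e^{-\tau/T}$. Since $R(i\omega)=-\int_0^\infty e^{i\omega\tau}e^{-\tau A}d\tau$, Plancherel's theorem gives
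\begin{equation}\label{eq:planch}
\int_\RR|R(i\omega)v|_w^2\,d\omega\le2\pi T|v|_w^2.
\end{equation}
Parametrize $\Gamma$ by arc length as $\lambda(\omega)=a+r(1-e^{-i\omega/r})$, with $r=(\rho-a)/2$ and $|\omega|\le\pi r$. Then $|\lambda-i\omega|\le a+\omega^2/(2r)\le C\operatorname{Re}\lambda$. The resolvent identity $R(\lambda)=[I+(i\omega-\lambda)R(\lambda)]R(i\omega)$ and Step 1 give
\begin{equation}\label{eq:compare}
|R(\lambda)v|_w\le C(1+X)^C|R(i\omega)v|_w.
\end{equation}
Both \eqref{eq:planch} and \eqref{eq:compare} also hold for the $w$-adjoints.

\paragraph{Step 3: the contour integral.}
For $j\in\{0,1\}$, a primitive of $\lambda^j(1-\eta\lambda)^n$ is
\[
F_j(\lambda)=-\frac{\lambda^j(1-\eta\lambda)^{n+1}}{\eta(n+1)}-j\,\frac{(1-\eta\lambda)^{n+2}}{\eta^2(n+1)(n+2)}.
\]
By \eqref{eq:circle} and $n\ge T$, we have $|F_j(\lambda)|\le CT^{-1-j/2}(1+X)e^{-\gamma_0Xn/T}$ on $\Gamma$. Cauchy's formula for the derivative gives $A^jQ^n=\frac1{2\pi i}\oint_\Gamma F_j(\lambda)R(\lambda)^2d\lambda$, so
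\[
|\ip{A^jQ^nv}{v'}_w|\le\frac1{2\pi}\int_{-\pi r}^{\pi r}|F_j(\lambda)|\,|R(\lambda)v|_w\,|R(\lambda)^*v'|_w\,d\omega.
\]
Using \eqref{eq:compare}, Cauchy--Schwarz and \eqref{eq:planch}, we conclude that
\[
\|A^jQ^n\|_w\le CT^{-j/2}\sup_{X\ge m/64}(1+X)^Ce^{-\gamma_0Xn/T}\le CT^{-j/2}e^{-\gamma n/T},
\]
with $\gamma=\gamma_0m/128$. \qed

\subsection{Proof of Proposition~\ref{prop:pre}}\label{pf:pre}

In both cases $f$ agrees with a polynomial map on the orbit, since a periodic orbit is finite. So $\mu$ is square summable by \eqref{eq:lossless}. It remains to bound $z=L^{-1}Dy$.

\paragraph{Orthogonal maps.}
Diagonalize $f$ over $\mathbb C$. Each coordinate of $y$ is a finite linear combination of sequences $b_t=g(x_t)=\zeta^{t-1}$, where $g$ is a complex linear form and $|\zeta|=1$. Since $k(x_t,x_s)$ depends only on $t-s$, the matrix $L$ is Toeplitz. Moreover
\[
(Db)_t=\sum_{s\le t}k(x_t,x_s)\zeta^{t-s}\,b_s,
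\]
so $Db$ is the image of $b$ under a lower triangular Toeplitz matrix. Such matrices commute with $L^{-1}$. With $\nu=L^{-1}b$, we get
\[
(L^{-1}Db)_t=\sum_{s\le t}k(x_t,x_s)\zeta^{t-s}\nu_s=\zeta^{t-1}\sum_{s\le t}\nu_s\,(\bar g\,\phi_t)(x_s).
\]
By the reproducing property, the modulus of this sum is at most $\|\bar g\phi_t\|\,\|Z_t(g_x)\|$. By \eqref{eq:mult} and \eqref{eq:lossless}, applied to real and imaginary parts, this is at most $2G_{\bar g}\|g\|_\Hh$.

\paragraph{Periodic sequences.}
Let $p$ be the period and $\kappa_p=\frac1p\sum_{s\le p}\phi_s$. Then $D_t=t\kappa_p(x_t)+r_t$, where $r_t$ is periodic. The tokens $x_1,\dots,x_p$ are distinct when $p$ is the least period, so every $p$-periodic sequence is a function of $x_t$. By polynomial interpolation and orthogonal projection, it has the form $h_x$ with $h\in\Hh_p=\operatorname{span}(\phi_1,\dots,\phi_p)$. Each coordinate of $Dy$ can thus be written $t\,h(x_t)+h'(x_t)$ with $h,h'\in\Hh_p$.

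The sequence $L^{-1}h'_x$ is bounded by \eqref{eq:lossless}. For the other term, write $t\,h(x_t)=\sum_{j\ge1}1_{t\ge j}h(x_t)$. By \eqref{eq:kacz}, its image under $L^{-1}$ has entries
\[
\sum_{j=1}^t\ip{\Pi_{t-1}\cdots\Pi_jh}{\phi_t}.
\]
A product of $p$ consecutive projections preserves the norm of a vector only if that vector is orthogonal to $\Hh_p$. As $\Hh_p$ is invariant and finite-dimensional, each of the $p$ possible products has norm less than $1$ on $\Hh_p$. The terms of the sum therefore decay geometrically in $t-j$, and the sum is bounded. \qed

\subsection{Proof of Theorem~\ref{thm:conj}}

Take $T=t$. By \eqref{eq:closed} and Proposition~\ref{prop:pre},
\[
u^\infty-u^n=Q^n(y-\mu)=AQ^nz-Q^n\mu,\qquad|z|\le C\sqrt t,\quad|\mu|\le C.
\]
Part (a) follows from Proposition~\ref{prop:all}.

For (b), Proposition~\ref{prop:smooth} gives $\|(AQ^nz)_t\|\le Cn^{-1/4}$, uniformly in $t$. Fix $r\ge1$ and let $\mu'_s=1_{s\le r}\mu_s$. Then $\mu'=A(L^{-1}D\mu')$ and $|L^{-1}D\mu'|\le2r|\mu|$. By Proposition~\ref{prop:stab},
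\[
\sqrt m\,\|(Q^n\mu)_t\|\le|Q^n\mu|_w\le\frac{Cr}{\sqrt n}+\Big(\sum_{s>r}\|\mu_s\|^2\Big)^{1/2},
\]
again uniformly in $t$. Letting $n\to\infty$ and then $r\to\infty$ proves uniform convergence in depth. Finally, $x_{t+1}-\Mm^\infty(x_{1:t})=\mu_t\to0$. \qed

\end{document}
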